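# Noise-Uniform Stability of Bayesian Posteriors under Perturbations of Convex Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein perturbation bounds for Bayesian inverse problems divide by the model evidence and become useless as the noise vanishes. We prove that this breakdown does not occur among convex (log-concave) priors. Consider a convex prior on a separable Banach space, a smooth and uniformly nondegenerate forward map with $m$ outputs, and any second convex prior at Wasserstein distance $\varepsilon$. We show that the posteriors are within $C\varepsilon^{1/2}$ on average over the data, with one constant for every noise law, noise level and sample size. For holomorphic forward maps and bounded priors, a Hölder bound holds as soon as the derivative is onto at a single point. Under an interiority condition and Gaussian noise, the error at fixed data, or at a fixed true parameter, is at most $C\varepsilon^{1/(m+2)}$ uniformly as the noise vanishes. Both exponents are optimal. The priors may be mutually singular and need no product structure or smoothness. The proofs rest on writing a convex measure as an exact mixture of finite-dimensional convex measures, each of which is close to the original.

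## 1 Introduction

The prior of a Bayesian inverse problem (BIP) is seldom used in the form in which it was conceived. It is truncated, discretized, tuned, or fitted to training data. On a function space these operations typically produce a measure that is singular to the original and close to it only in a weak sense. One would like to know that the posterior survives them, especially when the measurements are accurate.

Let $\mathcal X$ be a separable Banach space, $\mu\in\mathbb P(\mathcal X)$ a prior, and $G:\mathcal X\to\mathbb R^m$ a Borel forward map. Write $\gamma_\sigma$ for the density of $\mathsf N(0,\sigma^2I_m)$. If $y$ is $G(u)$ plus noise with this density, the posterior [19] is

$$
\frac{d\nu^y}{d\mu}(u)=\frac{\gamma_\sigma(y-G(u))}{Z(y)},\qquad Z(y)=\int\gamma_\sigma(y-G(u))\,d\mu(u). \tag{1.1}
$$

A second prior $\mu_*$ gives a second posterior $\nu_*^y$.

Sprungk [18] bounded the Wasserstein distance between these posteriors by that between the priors. Garbuno-Iñigo, Helin, Hoffmann and Hosseini [7] reached locally Lipschitz likelihoods by adapting an integral probability metric (IPM) to the likelihood, and Hosseini and Huang [8] developed this for generative priors. All these estimates divide by the evidence $Z(y)$. In the regression example of [7, Sec. 4.1], where $m=d$, the constant contains the factor $\exp(2(d+|y|^2)/\sigma^2)$.

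The authors of [7] relate the blow-up at small evidence to the brittleness of Bayesian inference [16]. They also ask for a theory of average stability under a true data-generating law $y\mid u^\dagger$. Lower bounds of Cvetković and Lie [5] indicate that the growth of Lipschitz constants is in general unavoidable.

This leaves a basic question. As the noise vanishes, does Bayes' rule lose only its Lipschitz constant, or its whole modulus of continuity? For arbitrary priors it loses the whole modulus (Remark 3.8). We show that a Hölder modulus survives among convex priors, and we find the optimal exponents. This is a standard class for BIPs [9]. It contains Gaussian, Besov and uniform series priors, their linear discretizations, and their restrictions to convex sets.

Three lines of work are close to ours.

- For isotropic log-concave measures on $\mathbb R^d$, Meckes and Meckes [15] bound total variation by $C\sqrt{d\varepsilon}$, where $\varepsilon$ is the bounded Lipschitz distance. This gives averaged noise-uniform stability in a fixed dimension. It has no counterpart on function spaces, where arbitrarily close Gaussians can be singular.
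- Blanchet, Larsson, Park and Wiesel [1] bound the adapted Wasserstein distance by $C\sqrt{\mathcal W_1}$, assuming that both measures have Lipschitz conditional laws. Lemma 2.2 below is a version of their smoothing argument. Our main task is to derive such regularity from convexity alone, uniformly over all nearby convex priors.
- Kosov [11] and Kosov and Zhukova [12] use localization [13, 6] to prove dimension-free regularity of polynomial images of log-concave measures. We use localization too, but we need conditional laws on $\mathcal X$, and maps for which moments do not control nondegeneracy.

The new step is to impose enough constraints in the localization that every component lies in a prescribed neighborhood of $\mu$. The components then inherit nondegeneracy from $\mu$, while their bounded dimension supplies an integration by parts formula.

### 1.1 Main Contributions

Let $\mu,\mu_*$ be convex priors at distance $\varepsilon$.

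- Theorem 3.1 shows that the data-averaged posterior error tends to zero with $\varepsilon$, uniformly over all noise models, if $G$ is nondegenerate almost everywhere. The rate is $\varepsilon^{1/2}$ under uniform nondegeneracy. It is $\varepsilon^\alpha$ for holomorphic $G$ that is nondegenerate at one point of a bounded support. For linear $G$, Theorem 3.2 gives an explicit dimension-free constant.
- Theorem 3.6 gives the rate $\varepsilon^{1/(m+2)}$ at fixed data and under $y\mid u^\dagger$, uniformly in $\sigma\le1$. This addresses the frequentist question of [7] for prior perturbations.
- Proposition 3.7 shows that neither exponent can be improved.
- Corollary 4.1 obtains the same rates when $\mu_*$ is an arbitrary learned prior, provided the noise is slightly inflated.

### 1.2 Outline

Section 2 introduces the metrics and proves the decomposition of convex measures. Section 3 contains the perturbation theorems and their optimality. Section 4 gives applications.

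## 2 IPMs and Convex Measures

We write $\mu(f)=\int f\,d\mu$, and $B(z,r)$ for open balls. Constants $C,c>0$ may change from line to line.

### 2.1 An IPM for All Noise Models

Let $\mathrm{BL}$ be the set of $1$-Lipschitz functions $\psi:\mathcal X\to[-1,1]$. We measure both priors and posteriors by

$$
\mathcal D(\eta,\eta')=\sup_{\psi\in \mathrm{BL}}\eta(\psi)-\eta'(\psi)=\inf_{\pi\in\Pi(\eta,\eta')}\int 2\wedge\|u-v\|\,d\pi ,
$$

where $\Pi$ denotes couplings. This is the IPM of [7] for the cost $2\wedge\|u-v\|$. It metrizes weak convergence and satisfies $\mathcal D\le\mathcal W_1\le\mathcal W_2$. On bounded sets it is equivalent to $\mathcal W_1$.

A *noise model* is any Markov kernel $K$ from $\mathbb R^m$ to a standard Borel space. Examples are additive noise of any law, counts, quantized measurements, any number of repeated measurements, and exact observation.

Given $M\in\mathbb P(\mathcal X\times\mathbb R^m)$, draw $(u,z)\sim M$ and $y\sim K(z,\cdot)$. Let $P$ be the law of $y$, and $\nu^y$ the conditional law of $u$. Define $P_*$ and $\nu_*^y$ from $M_*$ in the same way, allowing any measurable version of $\nu_*^y$. A prior $\mu$ corresponds to $M_\mu=\mathrm{Law}(u,G(u))$ with $u\sim\mu$.

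Let $\mathcal F$ be the class of finite sums

$$
f(u,z)=\sum_i\theta_i(z)\psi_i(u),\qquad \psi_i\in\mathrm{BL},\quad \theta_i\text{ Borel},\quad \sum_i|\theta_i|\le1,
$$

and set $\Delta(M,M_*)=\sup_{f\in\mathcal F}M(f)-M_*(f)$. By approximation in $L^1$ of the $z$-marginal of $M+M_*$, the supremum is unchanged if the $\theta_i$ are required to be smooth with bounded gradients.

**Proposition 2.1.** *For every noise model, $\int\mathcal D(\nu^y,\nu_*^y)\,dP(y)\le2\Delta(M,M_*)$.*

*Proof.* Let $\psi_1=0,\psi_2,\dots$ be dense in $\mathrm{BL}$ for pointwise convergence. Fix $n$, and let $i(y)\le n$ be the first maximizer of $\nu^y(\psi_i)-\nu^y_*(\psi_i)$. The functions

$$
f_1(u,z)=\int\psi_{i(y)}(u)\,K(z,dy),\qquad f_2(u,z)=\int\nu_*^y(\psi_{i(y)})\,K(z,dy)
$$

belong to $\mathcal F$, and $M_*(f_1-f_2)=0$. Hence

$$
\int\max_{i\le n}\big[\nu^y(\psi_i)-\nu^y_*(\psi_i)\big]\,dP(y)=M(f_1-f_2)\le2\Delta(M,M_*).
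$$

Let $n\to\infty$. ∎

For $h\in\mathbb R^m$ let $M^h_\mu=\mathrm{Law}(u,G(u)+h)$. Let $M_\mu^{(t)}$ be the average of $M_\mu^h$ over $h$ uniform in $B(0,t)$. Define

$$
\omega(\mu;t)=\sup_{|h|\le t}\Delta(M_\mu,M_\mu^h),
$$

$$
\mathcal T_t(\mu,\mu_*)=\inf_{\pi\in\Pi(\mu,\mu_*)}\int2\wedge\Big(\|u-v\|+\frac{2\sqrt m}{t}|G(u)-G(v)|\Big)d\pi .
$$

**Lemma 2.2.** *For arbitrary priors and $t>0$,*

$$
\Delta(M_\mu,M^{(t)}_{\mu_*})\le\omega(\mu;t)+\mathcal T_t(\mu,\mu_*),
$$

$$
\Delta(M_\mu,M_{\mu_*})\le\omega(\mu;t)+\omega(\mu_*;t)+\mathcal T_t(\mu,\mu_*).
$$

*Proof.* We have $\Delta(M_\mu,M_\mu^{(t)})\le\omega(\mu;t)$, and likewise for $\mu_*$. The uniform densities on $B(z,t)$ and $B(z',t)$ are within $2\sqrt m|z-z'|/t$ in $L^1$. So the average $f_t(u,z)$ of $f(u,\cdot)$ over $B(z,t)$ satisfies

$$
|f_t(u,z)-f_t(v,z')|\le2\wedge\big(\|u-v\|+2\sqrt m|z-z'|/t\big),\qquad f\in\mathcal F.
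$$

Thus $\Delta(M^{(t)}_\mu,M^{(t)}_{\mu_*})\le\mathcal T_t(\mu,\mu_*)$. The triangle inequality completes the proof. ∎

### 2.2 Decomposition of Convex Measures

A probability measure on $\mathcal X$ is *convex* if all its finite-dimensional continuous linear images are log-concave. Let $\mathcal C$ be the set of these measures, with the weak topology. The *dimension* of $\rho\in\mathcal C$ is that of the affine hull of its support. Its covariance operator is $C_\rho:\mathcal X^*\to\mathcal X$. We use the following classical facts [4, 2].

- **(F1)** $\mathcal C$ is closed, and stable under conditioning on a half-space of positive measure. Convex measures have convex supports.
- **(F2)** By Borell's lemma, a tight family in $\mathcal C$ has uniformly exponential tails. Therefore $\rho\mapsto\rho(\varphi)$ is continuous on $\mathcal C$ for continuous $\varphi$ of polynomial growth, and $\rho\mapsto C_\rho$ is continuous in operator norm. Also $\rho(\|\cdot-a\|^2)^{1/2}\le C\rho(\|\cdot-a\|)$ for all $a\in\mathcal X$, with $C$ universal.
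- **(F3)** If $\rho$ has dimension $j<\infty$, it is the law of $b+\Lambda x$. Here $\Lambda:\mathbb R^j\to\mathcal X$ is linear, and $x$ has an upper semicontinuous log-concave density $p$ that is isotropic (mean zero, identity covariance). Moreover $\Lambda\Lambda^*=C_\rho$ and $\|\Lambda\|^2=\|C_\rho\|$.
- **(F4)** An isotropic log-concave law on $\mathbb R$ has density at most $1$ and gives mass at least $1/e$ to $[0,\infty)$ [14, Lemmas 5.4, 5.5].

The next lemma collects elementary finite-dimensional estimates. Bounds like (c) are known; see [11, Sec. 3].

**Lemma 2.3.** *Let $p$ be as in (F3), with $j\ge1$. For $T\ge6$ put $E_T=\{p\ge e^{-Tj}\max p\}$.*

*(a) $\int_{E_T^c}p\le2e^{-T/2}$.*

*(b) Let $w\in E_T$. Let $\varphi\ge0$ be locally Lipschitz on an open convex set of full measure containing $w$, with $\varphi$ and $\nabla\varphi$ of polynomial growth. Then*

$$
\int(w-x)\cdot\nabla\varphi(x)\,p(x)\,dx\le(T+1)j\int\varphi\,p .
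$$

*(c) $\max p\le C(j)$, and $|\int\partial_\theta\varphi\,p|\le84j\|\varphi\|_\infty$ for unit vectors $\theta$ and bounded Lipschitz $\varphi$.*

*Proof.* (a) Let $x_0$ maximize $p$. Then $\int\sqrt{p\max p}\le\int p((x+x_0)/2)\,dx=2^j$. Hence $\int_{E_T^c}p\le(2e^{-T/2})^j$.

(b) Log-concavity gives $p((1-s)x+sw)\ge e^{-sTj}p(x)$ for $0<s<1$. Therefore

$$
\int\varphi((1-s)x+sw)\,p(x)\,dx\le e^{sTj}(1-s)^{-j}\int\varphi\,p .
$$

Equality holds at $s=0$. Differentiate there, using Rademacher's theorem and dominated convergence.

(c) The closed convex set $E_6$ contains the closed ball of radius $1/6$ about $0$. Otherwise it would miss a half-space $\{\theta\cdot x\ge1/6\}$. By (F4) this half-space has mass at least $1/e-1/6>2e^{-3}$, contradicting (a). The bound on $\max p$ follows.

For $0\le\varphi\le1$, add (b) for the pair $(\varphi,\theta/6)$ to (b) for the pair $(1-\varphi,0)$. This gives $\int\partial_\theta\varphi\,p\le42j$. Rescaling finishes the proof. ∎

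The following is a mixture form, on Banach spaces, of the localization theorem of Fradelizi and Guédon [6]. The splitting argument is theirs. For infinite-dimensional localization to segments, see Bobkov and Melbourne [2].

**Proposition 2.4.** *Let $\mu_*\in\mathcal C$, and let $\varphi_1,\dots,\varphi_k$ be continuous functions of polynomial growth. Then $\mu_*=\int\rho\,dQ(\rho)$ for a probability measure $Q$ on $\mathcal C$ such that $Q$-almost every $\rho$ has dimension at most $k$ and satisfies $\rho(\varphi_i)=\mu_*(\varphi_i)$ for all $i$.*

*Proof.* Subtract constants so that $\mu_*(\varphi_i)=0$. By (F1) and (F2), the set $\Sigma=\{\rho\in\mathcal C:\rho(\varphi_i)=0\text{ for all }i\}$ is closed. Let $\mathcal Q$ be the set of probability measures on $\Sigma$ with barycenter $\mu_*$. It is closed and nonempty.

It is also tight. Choose compact $A_n\subset\mathcal X$ with $\mu_*(A_n^c)\le4^{-n}$. By Markov's inequality, every $Q\in\mathcal Q$ gives mass at least $1-2^{1-N}$ to the compact set $\{\rho:\rho(A_n^c)\le2^{-n}\text{ for all }n\ge N\}$.

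With $\psi_n$ dense in $\mathrm{BL}$, the function $\Psi(\rho)=\sum_n2^{-n}\rho(\psi_n)^2$ is bounded, continuous and strictly convex. Let $Q$ maximize $\int\Psi\,dQ$ over the compact set $\mathcal Q$.

Suppose $\rho\in\Sigma$ has dimension greater than $k$. Then there is a continuous affine map $A:\mathcal X\to\mathbb R^{k+1}$ for which $A_\sharp\rho$ is centered and absolutely continuous. The map

$$
\theta\mapsto\Big(\int_{\{\theta\cdot Au\ge0\}}\varphi_i\,d\rho\Big)_{i\le k}
$$

from the $k$-sphere to $\mathbb R^k$ is continuous and odd. By the Borsuk–Ulam theorem it vanishes at some $\theta$. Conditioning on the two half-spaces gives

$$
\rho=s\rho_++(1-s)\rho_-,\qquad 0<s<1,\quad \rho_\pm\in\Sigma,\quad\rho_+\ne\rho_- .
$$

These conditions define a Borel set of quadruples $(\rho,s,\rho_+,\rho_-)$. By the Jankov–von Neumann theorem [10, Thm. 18.1], the splitting can be chosen universally measurably in $\rho$. If such $\rho$ had positive $Q$-measure, splitting them would produce an element of $\mathcal Q$ with a strictly larger integral of $\Psi$. This contradicts maximality. ∎

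**Corollary 2.5.** *Let $\mu\in\mathcal C$, and let $\mathcal N$ be a neighborhood of $\mu$ in $\mathcal C$. There are $k\in\mathbb N$ and $\varepsilon_0>0$ such that every $\mu_*\in\mathcal C$ with $\mathcal D(\mu,\mu_*)\le\varepsilon_0$ is a mixture of members of $\mathcal N$ of dimension at most $k$.*

*Proof.* $\mathcal N$ contains a set $\{\rho\in\mathcal C:|\rho(\varphi_i)-\mu(\varphi_i)|<1,\ i\le k\}$ with bounded continuous $\varphi_i$. This set contains $\mu_*$ if $\varepsilon_0$ is small. It then contains almost all the components given by Proposition 2.4. ∎

The mixture is exact, so the reduction to finite dimension introduces no error for a small noise level to amplify.

## 3 Noise-Uniform Perturbation Theory

Throughout this section $\mu\in\mathcal C$ is fixed, $S$ is its support, and $S_r=\{u:\mathrm{dist}(u,S)<r\}$. The perturbed prior $\mu_*$ is convex, and $\varepsilon=\mathcal D(\mu,\mu_*)$. Constants never depend on $\mu_*$ or on the noise.

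### 3.1 Assumptions on the Forward Map

Nondegeneracy is expressed through the determinant of an $m\times m$ matrix,

$$
J_\rho(u)=\det\big(DG(u)\,C_\rho\,DG(u)^*\big).
$$

For Gaussian $\rho$ this is the Malliavin determinant [3]. If $\mu$ is not supported on a closed hyperplane, $J_\mu(u)>0$ simply means that $DG(u)$ is onto.

**Assumption 1.** $G$ has a locally Lipschitz Fréchet derivative on an open set containing $S$, and one of the following holds.

1. (*Almost everywhere nondegenerate*) $J_\mu>0$ $\mu$-almost everywhere.
2. (*Uniformly nondegenerate*) $DG$ is bounded and Lipschitz on some $S_r$, and $\inf_SJ_\mu>0$.
3. (*Holomorphic*) $S$ is bounded, $G$ extends from some $S_r$ to a bounded holomorphic map on $\{u+iv:u\in S_r,\ \|v\|<r\}$, and $J_\mu(u_0)>0$ for one $u_0\in S$.

For results at fixed data we instead use a condition near one level set.

**Assumption 2** (at $z^\dagger\in G(S)$). $DG$ exists and is bounded and Lipschitz on an open convex set $U\supset S$. There are $w_1,\dots,w_n\in S$ and $r>0$ such that, on $O=\{u\in U:|G(u)-z^\dagger|<3r\}$, the maps $u\mapsto DG(u)(w_l-u)$ are bounded and Lipschitz, and

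$$
B(0,r)\subset\mathrm{conv}\{DG(u)(w_l-u):l\le n\}\qquad\text{for all }u\in O.
$$

Assumption 2 holds in two basic situations.

- *$G$ is bounded and linear, and $z^\dagger$ is interior to $G(S)$.* Take $U=\mathcal X$, and choose the $w_l$ so that $\mathrm{conv}\{Gw_l\}\supset B(z^\dagger,4r)$. For a Gaussian prior with $GC_\mu G^*$ invertible, every $z^\dagger$ qualifies.
- *$S$ is compact, $DG$ is locally Lipschitz near $S$, and $0$ is interior to $DG(u)(S-u)$ whenever $u\in S$ and $G(u)=z^\dagger$.* This is Robinson's constraint qualification [17]. Each point of the level set has a neighborhood on which finitely many $w_l$ suffice. Take a finite subcover, and then $U=S_r$ with $r$ small.

### 3.2 Stability on Average over the Data

Define the worst average posterior error by

$$
\mathcal E(\mu,\mu_*)=\sup\int\mathcal D(\nu^y,\nu_*^y)\,dP(y).
$$

The supremum is over all noise models and all versions of the posteriors, and $P$ is the law of the data under $\mu$.

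**Theorem 3.1.** *Let $\mu$ and $\mu_*$ be convex.*

1. *Under Assumption 1(1), $\mathcal E(\mu,\mu_*)\to0$ as $\varepsilon\to0$.*
2. *Under Assumption 1(2), $\mathcal E(\mu,\mu_*)\le C\varepsilon^{1/2}$.*
3. *Under Assumption 1(3), $\mathcal E(\mu,\mu_*)\le C\varepsilon^{\alpha}$.*

*The constants $C$ and $\alpha>0$ depend only on $\mu$ and $G$.*

**Theorem 3.2.** *Let $G$ be bounded and linear, normalized so that $GC_\mu G^*=I_m$. Let $\bar u$ be the mean of $\mu$, and put $s^2=\mu(\|\cdot-\bar u\|^2)$. Let $\mathcal W$ be the Wasserstein-1 distance for the norm $\|u\|+|Gu|$. For every convex $\mu_*$,*

$$
\mathcal E(\mu,\mu_*)\le C\,m^{1/4}(m^2+s)^{1/2}\,\mathcal W(\mu,\mu_*)^{1/2},
$$

*where $C$ is universal.*

**Remark 3.3.** Any function of $Gu$ can be absorbed into the noise model. So Theorem 3.2 covers every likelihood that depends on $u$ through $m$ linear functionals with invertible prior covariance, however nonlinear or discontinuous that dependence is.

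Both proofs use Proposition 2.1 and Lemma 2.2. The difficulty is to bound $\omega(\mu_*;t)$ uniformly in $\mu_*$. We first treat a single finite-dimensional component, by an integration by parts of Malliavin type.

**Lemma 3.4.** *Let $\rho\in\mathcal C$ have dimension at most $k$, with $\|C_\rho\|\le L$. Let $\zeta:\mathcal X\to[0,1]$ be $L$-Lipschitz. Suppose $DG$ is bounded by $L$ and $L$-Lipschitz on an open set containing the support of $\zeta$. Then for $0<\tau\le1$,*

$$
\omega(\rho;t)\le C(k,m,L)\,\frac t{\tau^2}+2\rho(1-\zeta)+2\rho(\zeta>0,\ J_\rho<\tau).
$$

*Proof.* The claim is trivial in dimension zero. Otherwise use (F3), and regard functions of $u=b+\Lambda x$ as functions of $x$. Put $g(x)=G(b+\Lambda x)$, so that $J_\rho=\det(Dg\,Dg^\top)$. For $|h|\le t$ define

$$
V=\frac{\zeta}{J_\rho\vee\tau}\,Dg^\top\mathrm{adj}(Dg\,Dg^\top)\,h,\qquad \chi=\frac{\zeta J_\rho}{J_\rho\vee\tau},
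$$

both extended by zero. Then $Dg\,V=\chi h$. The field $V$ is bounded by $Ct/\tau$ and has Lipschitz constant at most $Ct/\tau^2$.

Let $f=\sum_i\theta_i\psi_i\in\mathcal F$, where the $\theta_i$ are smooth with bounded gradients. Put $F_s(x)=f(b+\Lambda x,g(x)+sh)$. Almost everywhere,

$$
\chi\,\partial_sF_s=\mathrm{div}(F_sV)-F_s\,\mathrm{div}V-\sum_i\theta_i(g+sh)\,V\cdot\nabla_x\psi_i . \tag{3.1}
$$

Integrate against $p$. Lemma 2.3(c) bounds the first term by $84k^2\|V\|_\infty$. The second is at most $Ct/\tau^2$, and the third is at most $\|\Lambda\|\|V\|_\infty$. Integrating over $s\in[0,1]$ gives

$$
\Big|\int\chi\,(F_1-F_0)\,p\Big|\le Ct/\tau^2 .
$$

The remaining part of $M_\rho^h(f)-M_\rho(f)$ is at most $2\rho(1-\chi)$ in absolute value. Finally, $1-\chi\le1-\zeta+\mathbf 1\{\zeta>0,\ J_\rho<\tau\}$. ∎

*Proof of Theorem 3.1.* Since $\mathcal E\le2$, we may assume that $\varepsilon$ is small. We take $t\le1$. The quantity $M_\rho^h(f)-M_\rho(f)$ is linear in $\rho$, so the bound of Lemma 3.4 can be averaged over a mixture.

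*Part (2).* The function $J_\mu$ is Lipschitz on $S_r$. After decreasing $r$, we have $J_\mu\ge2\tau$ on $S_r$ for some $\tau\in(0,1]$. By (F2) there is a neighborhood $\mathcal N$ of $\mu$ whose members satisfy $\|C_\rho\|\le\|C_\mu\|+1$ and $J_\rho\ge\tau$ on $S_r$.

Choose a Lipschitz $\zeta$ that equals $1$ on $S$ and vanishes outside $S_{r/2}$. Decompose $\mu_*$ by Corollary 2.5, and apply Lemma 3.4 to each component. This gives

$$
\omega(\mu_*;t)\le Ct+2\mu_*(1-\zeta)\le C(t+\varepsilon). \tag{3.2}
$$

In particular $\omega(\mu;t)\le Ct$. The map $G$ is Lipschitz on the convex set $S_{r/2}$. Treating $\|u-v\|<r/2$ and $\|u-v\|\ge r/2$ separately, we get

$$
\mathcal T_t(\mu,\mu_*)\le C\varepsilon/t. \tag{3.3}
$$

Hence $\mathcal E\le C(t+\varepsilon/t)$. Take $t=\varepsilon^{1/2}$.

*Part (1).* Given $a>0$, choose a compact $S'\subset S\cap\{J_\mu>0\}$ with $\mu(S')\ge1-a$. On some $r$-neighborhood of $S'$, the derivative $DG$ is bounded and Lipschitz, and $J_\mu$ is bounded away from zero. The preceding argument with $S'$ in place of $S$ gives

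$$
\omega(\mu_*;t)\le C_a(t+\varepsilon)+2a\qquad\text{for }\varepsilon\le\varepsilon_0(a).
$$

For fixed $t$ we have $\mathcal T_t(\mu,\mu_*)\to0$ as $\varepsilon\to0$, because $G$ is continuous at every point of $S$. Thus $\limsup_{\varepsilon\to0}\mathcal E\le4C_at+8a$. Let $t\to0$ and then $a\to0$.

*Part (3).* By Cauchy's estimates, $DG$ and $D^2G$ are bounded on $\{u+iv:u\in S_{3r/4},\ \|v\|<r/4\}$. So for $\rho$ near $\mu$, the function $J_\rho$ extends holomorphically to this set with a uniform bound.

Choose a ball $B_0\subset S_{r/2}$ about $u_0$, a constant $c_0>0$, and a neighborhood $\mathcal N$ of $\mu$ such that every $\rho\in\mathcal N$ satisfies

$$
\|C_\rho\|\le\|C_\mu\|+1,\qquad \rho(B_0)>c_0,\qquad J_\rho\ge c_0\text{ on }B_0 .
$$

Let $k$ come from Corollary 2.5. We claim that there is $\beta>0$ such that

$$
\rho\big(S_{r/2}\cap\{J_\rho<\tau\}\big)\le C\tau^{\beta},\qquad 0<\tau\le1, \tag{3.4}
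$$

for every $\rho\in\mathcal N$ of dimension at most $k$.

Use the coordinates of (F3). By Chebyshev's inequality there is $x_0$ with $|x_0|^2\le2k/c_0$ and $b+\Lambda x_0\in B_0$. For $R\ge1$ consider the bounded open convex set

$$
\Omega=\{x:|x-x_0|<R,\ b+\Lambda x\in S_{r/2}\}.
$$

For $x_1\in\partial\Omega$ put $\phi(s)=J_\rho\big(b+\Lambda(x_0+s(x_1-x_0))\big)$. Because $S$ is bounded, $\phi$ is holomorphic and uniformly bounded on a fixed convex neighborhood of $[0,1]$ in $\mathbb C$. Also $\phi(0)\ge c_0$.

We use the classical one-variable sublevel estimate

$$
\big|\{s\in[0,1]:|\phi(s)|<\tau\}\big|\le C\tau^{1/N},
$$

where $C$ and $N$ depend only on the neighborhood, the bound, and $c_0$. To see it, map the neighborhood conformally onto the unit disc, fixing $0$. Jensen's formula bounds by some $N\ge1$ the number of zeros $s_i$ in a smaller concentric disc whose interior contains the image of $[0,1]$. Dividing by their Blaschke factors and applying Harnack's inequality gives $|\phi(s)|\ge c\prod_i|s-s_i|$ on $[0,1]$. The estimate follows.

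Polar coordinates about $x_0$ now show that $\Omega\cap\{J_\rho<\tau\}$ has volume at most $CR^k\tau^{1/N}$. The density $p$ is bounded by Lemma 2.3(c), and $\{|x-x_0|\ge R\}$ has probability at most $C/R^2$. Taking $R=\tau^{-1/(N(k+2))}$ proves (3.4).

Use the cutoff from part (2), and set $\tau=t^{1/3}$ in Lemma 3.4. We obtain

$$
\omega(\mu_*;t)\le C(t^{1/3}+t^{\beta/3}+\varepsilon).
$$

Estimate (3.3) still holds, so $t=\varepsilon^{1/2}$ gives the result. ∎

*Proof of Theorem 3.2.* Write $\mathcal W=\mathcal W(\mu,\mu_*)$. We may assume $\mathcal W\le1/8$. For a unit vector $\theta$ and any real $a$, (F4) gives $\int|\theta\cdot Gu-a|\,d\mu\ge1/4$. The same integral under $\mu_*$ is therefore at least $1/8$. Hence $GC_{\mu_*}G^*\succeq I_m/64$. By (F2), $\mu_*(\|\cdot-\bar u\|^2)\le C(s+1)^2$.

Apply Proposition 2.4 to the entries of $Gu$ and $(Gu)(Gu)^\top$, together with $\|u-\bar u\|^2$. There are $k\le3m^2$ constraints. Each component has $GC_\rho G^*\succeq I_m/64$ and $\|\Lambda\|\le C(s+1)$.

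The constant field $V=(G\Lambda)^\top(GC_\rho G^*)^{-1}h$ satisfies $G\Lambda V=h$ and $|V|\le8|h|$. So (3.1) holds with $\chi=1$ and $\mathrm{div}V=0$. Lemma 2.3(c) gives

$$
\omega(\rho;t)\le8(84k+\|\Lambda\|)t\le C(m^2+s)t .
$$

The same bound follows for $\mu_*$ and for $\mu$. Thus $\mathcal E\le C\big((m^2+s)t+\mathcal W+\sqrt m\,\mathcal W/t\big)$. Optimize over $t$. ∎

Uniformity over noise models also controls an entire stream of data at once.

**Corollary 3.5.** *Let a noise model produce a sequence $y_1,y_2,\dots$, and let $\nu_n,\nu_{*,n}$ be the posteriors given its first $n$ terms. For data generated under $\mu$ and any $a>0$,*

$$
\mathrm{Prob}\Big(\sup_n\mathcal D(\nu_n,\nu_{*,n})>a\Big)\le\mathcal E(\mu,\mu_*)/a .
$$

*Proof.* Stop the sequence when the distance first exceeds $a$, or at time $N$ if that comes earlier. The stopped sequence is again a noise model, and the stopped posteriors are versions of its posteriors. Apply Markov's inequality and let $N\to\infty$. ∎

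### 3.3 Stability at Fixed Data and at a Fixed Truth

We return to the Gaussian model (1.1).

**Theorem 3.6.** *Suppose Assumption 2 holds at $z^\dagger$. There is a constant $C$ such that, for every convex $\mu_*$ with $\mu_*(U)=1$,*

$$
\sup_{0<\sigma\le1}\ \sup_{|y-z^\dagger|\le r/2}\mathcal D(\nu^y,\nu_*^y)\le C\varepsilon^{1/(m+2)}. \tag{3.5}
$$

*Moreover, for every $u^\dagger\in\mathcal X$ with $G(u^\dagger)=z^\dagger$,*

$$
\sup_{0<\sigma\le1}\ \mathbb E_{y\mid u^\dagger}\,\mathcal D(\nu^y,\nu_*^y)\le C\varepsilon^{1/(m+2)}. \tag{3.6}
$$

The truth $u^\dagger$ need not lie in the support of either prior.

*Proof.* We may assume that $\varepsilon$ is small. For Lipschitz $\psi$ define measures on $\mathbb R^m$ by $q_\psi=G_\sharp(\psi\mu)$ and $q_{*,\psi}=G_\sharp(\psi\mu_*)$. We first show that they have uniformly Lipschitz densities near $z^\dagger$.

*Step 1: inward directions on each component.* Choose $\eta\in(0,1]$ with $\eta\sup_U\|DG\|\le r/2$. Put $c_0=\frac12\min_l\mu(B(w_l,\eta))>0$, and choose $T\ge6$ with $2e^{-T/2}<c_0$. Apply Corollary 2.5 to

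$$
\mathcal N=\{\rho\in\mathcal C:\rho(B(w_l,\eta))>c_0\text{ for all }l\}.
$$

Almost every component $\rho$ of $\mu_*$ has $\rho(U)=1$. In the coordinates of (F3), Lemma 2.3(a) provides points $x_l\in E_T$ with

$$
w_l':=b+\Lambda x_l\in B(w_l,\eta)\cap U .
$$

The maps $v_l(u)=DG(u)(w'_l-u)$ are bounded and Lipschitz on $O$, uniformly in $\rho$. Comparing support functions shows that their convex hull contains $B(0,r/2)$. In particular the $w_l'$ are not all equal, so $\rho$ has positive dimension.

Fix $h$ with $|h|=r/4$. We claim that there are uniformly Lipschitz functions $\lambda_l\ge0$ on $O$ with

$$
\sum_l\lambda_l=1,\qquad\sum_l\lambda_lv_l=h .
$$

Indeed, $\theta\mapsto\sum_le^{\theta\cdot(v_l-h)}$ is coercive and has positive definite Hessian. Take $\lambda_l$ proportional to $e^{\theta\cdot(v_l-h)}$ at the minimizer. By the implicit function theorem these weights are smooth in $(v_1,\dots,v_n,h)$ wherever $h$ is interior to the convex hull. Our arguments range over a fixed compact subset of that open set, which proves the claim.

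*Step 2: a differential inequality.* Let $\psi\ge0$ be Lipschitz, let $0\le a\in C_c^1(B(z^\dagger,3r))$, and put $\psi_0(u)=1+\|u\|$. Apply Lemma 2.3(b) with $w=x_l$ and $\varphi=\lambda_l\,a(G)\,\psi$, extended by zero to $U\setminus O$. Sum over $l$. The product rule gives three contributions.

- Differentiating $a(G)$ gives exactly $\psi\,h\cdot\nabla a(G)$.
- Differentiating $\psi$ gives at most $C\,\mathrm{Lip}(\psi)\,\psi_0\,a(G)$ in absolute value.
- Since $\sum_l\nabla\lambda_l=0$, we have $\sum_l(x_l-x)\cdot\nabla\lambda_l=\sum_l(x_l-x_1)\cdot\nabla\lambda_l$. This is bounded by $\sum_l\mathrm{Lip}(\lambda_l)\|w_l'-w_1'\|\le C$. So differentiating the weights gives at most $C\psi\,a(G)$ in absolute value.

Therefore

$$
\int\psi\,h\cdot\nabla a(G)\,d\rho\le C\int a(G)\,\big[\psi+\mathrm{Lip}(\psi)\psi_0\big]\,d\rho .
$$

Average over the components, and let $h$ range over the sphere of radius $r/4$. In the sense of distributions on $B(z^\dagger,3r)$,

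$$
|\nabla q_{*,\psi}|\le C\big(q_{*,\psi}+\mathrm{Lip}(\psi)\,q_{*,\psi_0}\big). \tag{3.7}
$$

For $\psi=1$ and $\psi=\psi_0$ this has the form $|\nabla q|\le Cq$. By mollification and Grönwall's inequality, such a measure has a density on the ball satisfying $q(z)\le e^{C|z-z'|}q(z')$.

By (F2), $\mu_*(\psi_0)\le C$, so $q_{*,\psi_0}\le C$ on the ball. For $\psi\in\mathrm{BL}$, apply (3.7) to $1+\psi$ and to $1$. It follows that $q_{*,\psi}$ has a $C$-Lipschitz density there.

All of this applies to $\mu$ as well. Since $z^\dagger\in G(S)$, the measure $q_1$ gives the ball positive mass. Hence $q_1\ge c$ on $B(z^\dagger,3r)$.

*Step 3: interpolation.* Put $e_\psi=q_\psi-q_{*,\psi}$ for $\psi\in\mathrm{BL}$. Both priors are carried by $U$, where $G$ is Lipschitz. An optimal coupling therefore gives

$$
\Big|\int\kappa\,de_\psi\Big|\le C\big(\|\kappa\|_\infty+\mathrm{Lip}(\kappa)\big)\,\varepsilon \tag{3.8}
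$$

for all bounded Lipschitz $\kappa$. Take $\kappa$ to be a mollifier of width $t\le r\wedge1$ centered at $z\in B(z^\dagger,2r)$. By Step 2, $|e_\psi(z)|\le C(t+\varepsilon t^{-m-1})$. Choosing $t=\varepsilon^{1/(m+2)}$ yields

$$
|e_\psi|\le C\varepsilon^{1/(m+2)}\quad\text{on }B(z^\dagger,2r). \tag{3.9}
$$

*Step 4: fixed data.* We have $Z(y)\nu^y(\psi)=(q_\psi*\gamma_\sigma)(y)$, and similarly for $\mu_*$. Hence

$$
Z(y)\big[\nu^y(\psi)-\nu_*^y(\psi)\big]=(e_\psi*\gamma_\sigma)(y)-\nu_*^y(\psi)\,(e_1*\gamma_\sigma)(y). \tag{3.10}
$$

Let $|y-z^\dagger|\le r/2$ and $\sigma\le1$. Step 2 gives $Z(y)\ge c$. Let $\chi$ be a Lipschitz cutoff that equals $1$ on $B(z^\dagger,r)$ and is supported in $B(z^\dagger,2r)$.

Split $\gamma_\sigma(y-\cdot)$ using $\chi$. The part multiplied by $\chi$ is controlled by (3.9). The other part is bounded and Lipschitz uniformly in $\sigma$, so it is controlled by (3.8). This proves (3.5).

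*Step 5: fixed truth.* It remains to bound

$$
I=\int_{|y-z^\dagger|>r/2}\mathcal D(\nu^y,\nu_*^y)\,\gamma_\sigma(y-z^\dagger)\,dy .
$$

Markov's inequality gives $I\le C\sigma$.

For a second bound, consider the ball of radius $r/2$ centered at $z^\dagger+\frac r2\frac{y-z^\dagger}{|y-z^\dagger|}$. It lies in $B(z^\dagger,r)$, and all its points are closer to $y$ than $z^\dagger$ is. Since $q_1\ge c$ on it, $\gamma_\sigma(y-z^\dagger)\le CZ(y)$. By (3.10), with $\pi$ an optimal coupling,

$$
I\le C\int\Big(2\wedge\|u-v\|+\big\|\gamma_\sigma(\cdot-G(u))-\gamma_\sigma(\cdot-G(v))\big\|_{L^1}\Big)\,d\pi\le C\varepsilon/\sigma .
$$

Thus $I\le C\min(\sigma,\varepsilon/\sigma)\le C\varepsilon^{1/2}$, which proves (3.6). ∎

### 3.4 Optimality

**Proposition 3.7.** *Let $\mathcal X=\mathbb R\times\mathbb R^m$ and $G(x,z)=z$.*

*(a) For every $\alpha>1/2$ there are a convex $\mu$ satisfying Assumption 1(2), and convex $\mu_\delta\to\mu$, such that $\mathcal E(\mu,\mu_\delta)/\mathcal W_1(\mu,\mu_\delta)^\alpha\to\infty$.*

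*(b) For every $\alpha>1/(m+2)$ there are a convex $\mu$ satisfying Assumption 2 at $0$, and convex $\mu_\delta\to\mu$, such that the left sides of (3.5) and (3.6), divided by $\mathcal W_1(\mu,\mu_\delta)^\alpha$, tend to infinity.*

*Proof.* Let $\vartheta$ have density proportional to $e^{-x^2}$ on $[-1,1]$. Let $\mu=\vartheta\otimes q$, where $q=e^{-V}$ is log-concave. Suppose $\nabla^2V\succeq c\,\delta^{\beta-2}I$ on a ball $B_\delta$ of radius $\delta\le1$, where $0\le\beta<2$.

Let $\phi\in C_c^\infty(B_\delta)$ satisfy $\int\phi\,q=0$ and $|D^i\phi|\le C\delta^{-i}$ for $i\le2$. Define

$$
d\mu_\delta=(1+a\,x\,\phi(z))\,d\mu,\qquad a=c_1\delta^\beta .
$$

For small $c_1$, the Hessian of $\log(1+ax\phi)$ in a direction $(\xi,\eta)$ is at most $Ca(\xi^2+|\eta|^2/\delta^2)$. If $c_1$ is small enough, independently of $\delta$, this is dominated by the Hessian of $x^2+V(z)$. So $\mu_\delta$ is convex.

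For each $x$, the perturbation only moves mass within $B_\delta$. Hence

$$
\mathcal W_1(\mu,\mu_\delta)\le Ca\,\delta\,q(B_\delta).
$$

Given $z$, the conditional means of $x$ under the two priors differ by $a\,\phi(z)\int x^2d\vartheta$. Since $|x|\le1$, the absolute value of this difference is a lower bound for the $\mathcal D$-distance between the conditional laws.

(a) It suffices to take $m=1$, since independent uniform coordinates can be appended. Let $q\propto z^\kappa$ on $(0,1)$, with $B_\delta=(\delta,3\delta)$ and $\beta=0$. Take $\phi(z)=\phi_0(z/\delta)$, where $\phi_0\ne0$ and $\int\phi_0(z)z^\kappa dz=0$. Exact observation gives $\mathcal E\ge c\,\delta^{1+\kappa}$, while $\mathcal W_1\le C\delta^{2+\kappa}$. Choose $\kappa>0$ with $(1+\kappa)/(2+\kappa)<\alpha$.

(b) Let $q\propto\exp(-|z|^{1+\kappa})$ with $0<\kappa<1$, and take $B_\delta=B(0,\delta)$ and $\beta=1+\kappa$. Let $\phi$ be a rescaled bump with $\phi(0)=1$, minus a multiple of a second rescaled bump vanishing at $0$. The multiple that makes $\int\phi\,q=0$ stays bounded as $\delta\to0$.

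As $\sigma\to0$ with $y=\sigma\xi$ and $\xi$ fixed, the posterior means of $x$ converge to the conditional means at $z=0$. So the left side of (3.5) is at least $c\,\delta^{1+\kappa}$. By Fatou's lemma, so is the left side of (3.6). Meanwhile $\mathcal W_1\le C\delta^{m+2+\kappa}$. Choose $\kappa$ with $(1+\kappa)/(m+2+\kappa)<\alpha$. ∎

**Remark 3.8.** Neither convexity of $\mu_*$ nor nondegeneracy can be dropped. Take $G(x,z)=z$ on $\mathbb R^2$, and let $\sigma\to0$.

- Let $\mu$ be standard Gaussian and $\mu_*$ an empirical measure of $\mu$. The perturbed posterior collapses to one sample point, while $x$ remains standard Gaussian under the true posterior.
- Let $x$ be standard Gaussian, and let $\mu$ and $\mu_*$ be the laws of $(x,0)$ and $(x,\delta x)$. Both are convex, but $J_\mu=0$. For data generated under $\mu$, the true posterior equals $\mu$, while the perturbed posterior collapses to the origin.

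In both cases $\mathcal E$ stays bounded away from zero, however close the priors are.

## 4 Applications

### 4.1 Empirical and Learned Priors

Remark 3.8 shows that an arbitrary learned prior cannot safely be inserted into Bayes' rule at small noise. A slight inflation of the noise restores the rates above.

**Corollary 4.1.** *Let $\mu$ be convex, and let $\hat\mu$ be any prior with $\mathcal D(\mu,\hat\mu)\le\varepsilon$, where $0<\varepsilon\le1$.*

*(a) Suppose Assumption 1(2) holds. Let $\hat\nu^y$ be the posterior of $u$ in the model $u\sim\hat\mu$, $y\sim K(G(u)+h,\cdot)$, where $h$ is independent of $u$ and uniform in $B(0,\varepsilon^{1/2})$. For every noise model $K$,*

$$
\int\mathcal D(\nu^y,\hat\nu^y)\,dP(y)\le C\varepsilon^{1/2}.
$$

*(b) Suppose Assumption 2 holds and $\hat\mu(U)=1$. Let $\hat\nu^y$ be given by (1.1) with prior $\hat\mu$ and noise level $\hat\sigma=\sigma\vee\varepsilon^{1/(m+2)}$. For $\sigma\le1$ and $|y-z^\dagger|\le r/2$,*

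$$
\mathcal D(\nu^y,\hat\nu^y)\le C\varepsilon^{1/(m+2)}.
$$

*Proof.* Neither (3.3) nor (3.8) uses convexity of the second prior.

For (a), combine Proposition 2.1, the first inequality of Lemma 2.2, the bound $\omega(\mu;t)\le Ct$, and (3.3).

For (b), (3.8) shows that replacing $\mu$ by $\hat\mu$ changes $(q_\psi*\gamma_{\hat\sigma})(y)$ by at most $C\varepsilon\hat\sigma^{-m-1}\le C\varepsilon^{1/(m+2)}$. Step 2 of the proof of Theorem 3.6, together with Gaussian tail bounds, gives $|(q_\psi*\gamma_s)(y)-q_\psi(y)|\le Cs$ for $s\le1$. So replacing $\sigma$ by $\hat\sigma$, when they differ, also costs at most $C\varepsilon^{1/(m+2)}$. Divide by $Z(y)\ge c$ as in (3.10). ∎

### 4.2 Series Priors and an Elliptic Inverse Problem

Let $\mathcal X$ be a Hilbert space with orthonormal basis $(x_j)$. Let $\mu$ be the law of $\sum_j\sqrt{\lambda_j}\,\xi_jx_j$, where $\sum_j\lambda_j<\infty$ and the $\xi_j$ are independent, log-concave, centered and of unit variance. Define $\mu_*$ using a summable sequence $\lambda_j^*\ge0$ in place of $\lambda_j$. This covers truncations and the changes of Matérn hyperparameters considered in [7].

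Couple the two series through the same $\xi_j$. Under Assumption 1(2), Theorem 3.1 gives

$$
\mathcal E(\mu,\mu_*)\le C\Big(\sum_j\big(\sqrt{\lambda_j}-\sqrt{\lambda_j^*}\big)^2\Big)^{1/4}.
$$

For a nonlinear example, let $w\in H_0^1$ solve $-\nabla\cdot((\bar a+u)\nabla w)=f$ on a bounded Lipschitz domain, with $f\in H^{-1}$ and $\bar a\in L^\infty$. Let $G(u)$ consist of $m$ bounded linear functionals of $w$, extended in any Borel way to non-elliptic coefficients. Let $\mu$ be the law of $\sum_j\xi_j\phi_j$, with independent $\xi_j$ uniform on $[-1,1]$ and $\sum_j\|\phi_j\|_\infty<\operatorname{ess\,inf}\bar a$. Take $\mathcal X$ to be the closed span of the $\phi_j$ in $L^\infty$.

The support $S$ is compact. By the complex Lax–Milgram lemma, $G$ is bounded and holomorphic on a complex neighborhood of $S$. So if the $m$ linearized measurements are linearly independent at a single point of $S$, Theorem 3.1(3) applies. It gives a noise-uniform Hölder bound for every convex approximation of the prior.

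### 4.3 Pushforward Priors

Let $\eta$ be a convex measure on a separable Banach space of latent variables, and let $T,T_*$ be Lipschitz maps from that space to $\mathcal X$. Suppose $G$ is Lipschitz, and that $G\circ T$ and $G\circ T_*$ satisfy Assumption 1(2) with respect to $\eta$. The priors $T_\sharp\eta$ and $T_{*\sharp}\eta$ need not be convex.

For $\psi\in\mathrm{BL}$, the function $\psi\circ T/(1\vee\mathrm{Lip}\,T)$ is a test function on the latent space. So (3.2), applied to $\eta$ and $G\circ T$, gives $\omega(T_\sharp\eta;t)\le Ct$. The same holds for $T_*$. Proposition 2.1 and Lemma 2.2 then yield

$$
\mathcal E(T_\sharp\eta,T_{*\sharp}\eta)\le C\,\mathcal D(T_\sharp\eta,T_{*\sharp}\eta)^{1/2}\le C\,\|T-T_*\|_{L^1(\eta)}^{1/2}.
$$

The constant depends on the generators only through their Lipschitz constants and the constants in Assumption 1(2). Their derivatives need not be close.

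## 5 Conclusion

Among convex priors, and for nondegenerate forward maps, the prior-to-posterior map keeps a modulus of continuity as the data become exact. Under the assumptions above, the optimal exponent is $1/2$ on average over the data, and $1/(m+2)$ at fixed data or a fixed truth. Neither depends on the dimension of the unknown.

Several questions remain. The constants in the nonlinear theorems come from compactness and are not explicit, and we have not identified the best exponent in the holomorphic case. Theorem 3.6 does not cover general nonlinear forward maps with unbounded priors, nor do our results cover infinitely many distinct measurements. Finally, our optimality statements concern $\mathcal D$ and $\mathcal W_1$, and better exponents may hold when the prior error is measured in $\mathcal W_2$.

## References

[1] J. Blanchet, M. Larsson, J. Park and J. Wiesel. Bounding adapted Wasserstein metrics. arXiv:2407.21492.

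[2] S. G. Bobkov and J. Melbourne. Hyperbolic measures on infinite dimensional spaces. *Probab. Surv.* 13 (2016), 57–88.

[3] V. I. Bogachev. *Differentiable Measures and the Malliavin Calculus.* AMS, 2010.

[4] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12 (1974), 239–252.

[5] N. Cvetković and H. C. Lie. Upper and lower bounds for local Lipschitz stability of Bayesian posteriors. arXiv:2505.23541.

[6] M. Fradelizi and O. Guédon. A generalized localization theorem and geometric inequalities for convex bodies. *Adv. Math.* 204 (2006), 509–529.

[7] A. Garbuno-Iñigo, T. Helin, F. Hoffmann and B. Hosseini. Bayesian posterior perturbation analysis with integral probability metrics. arXiv:2303.01512.

[8] B. Hosseini and Z. Huang. Error analysis of Bayesian inverse problems with generative priors. arXiv:2601.17374.

[9] B. Hosseini and N. Nigam. Well-posed Bayesian inverse problems: priors with exponential tails. *SIAM/ASA J. Uncertain. Quantif.* 5 (2017), 436–465.

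[10] A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[11] E. D. Kosov. Fractional smoothness of images of logarithmically concave measures under polynomials. arXiv:1605.00162.

[12] E. Kosov and A. Zhukova. Nondegeneracy and regularity of polynomial pushforwards. arXiv:2608.01516.

[13] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4 (1993), 359–412.

[14] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30 (2007), 307–358.

[15] E. S. Meckes and M. W. Meckes. On the equivalence of modes of convergence for log-concave measures. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116, Springer, 2014.

[16] H. Owhadi, C. Scovel and T. Sullivan. On the brittleness of Bayesian inference. *SIAM Rev.* 57 (2015), 566–582.

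[17] S. M. Robinson. Stability theory for systems of inequalities, part II: differentiable nonlinear systems. *SIAM J. Numer. Anal.* 13 (1976), 497–513.

[18] B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems* 36 (2020), 055015.

[19] A. M. Stuart. Inverse problems: a Bayesian perspective. *Acta Numer.* 19 (2010), 451–559.
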